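# Trainable Weights Give Single-Qubit Activations a Provable Exponential Advantage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-qubit data re-uploading circuits with trainable input weights are the activation functions of quantum-inspired Kolmogorov-Arnold networks. Jiang, Huang, Chen and Goan showed that $O(\log(1/\varepsilon))$ uploads give access to enough frequencies to approximate a smooth function within $\varepsilon$, but left open whether the circuit can realize the coefficients. We replace this capacity statement by approximation theorems for the circuit itself. For functions analytic away from finitely many singular points, one qubit with a Pauli readout reaches $C^m$ error $\varepsilon$ with $\log^{2+o(1)}(1/\varepsilon)$ uploads. The exponent 2 is optimal over all real weights, whereas Fourier activations and unweighted circuits need a power of $1/\varepsilon$ on the same class. We then characterize all targets that admit an exponential reduction. With a trainable output scale, polylogarithmic size is attainable exactly when the target has polynomial-size arithmetic formulas in the binary digits of its input, and powers of two always suffice as weights.

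## 1 Introduction

Data re-uploading circuits alternate trainable gates with rotations that depend on the input (Pérez-Salinas et al., 2020). Their outputs are trigonometric sums whose frequencies are set by the encoding (Schuld et al., 2021), and geometrically growing weights make exponentially many frequencies available (Shin et al., 2023). Jiang et al. (2025) use the weighted single-qubit circuit, called DARUAN, as the edge activation of quantum-inspired Kolmogorov-Arnold networks (QKANs).

Their main result, Theorem 2.2, will be called the *capacity theorem* here. For $f\in C^{k+1}$, it shows that the frequencies accessible to $O(\log(1/\varepsilon))$ uploads with weights $1,2,4,\dots$ span a function within $\varepsilon$ of $f$ in $C^m$. A Fourier activation needs order $\varepsilon^{-1/(k+1-m)}$ coefficients for the same guarantee. As the authors point out, the circuit's coefficients are coupled, so this is not an error bound for any circuit.

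Existing bounds for actual circuits rest on quantum signal processing. An unweighted qubit realizes every trigonometric polynomial of degree $K$ bounded by one with $O(K)$ uploads (Yu et al., 2022; Motlagh and Wiebe, 2024). This matches Fourier approximation but does not improve on it. Liu and Pira (2026) simulate tunable weights by fixed ones at a polylogarithmic cost plus a term proportional to the sum of the weights. That leaves room for an advantage when the weights grow with the accuracy.

In this work, we prove such an advantage and determine its extent. We find the optimal polylogarithmic exponent for targets with isolated singularities, and we give a necessary and sufficient condition for polylogarithmic size on an arbitrary Hölder target. We also obtain the Jackson rate, up to logarithms, under a weaker hypothesis than $C^{k+1}$. We know of no earlier polylogarithmic single-qubit bound even for $\frac12|\sin\pi x|$.

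Several ideas come from earlier work. Simulating formulas by products of small matrices goes back to Barrington (1989) and Ben-Or and Cleve (1992). Ablayev et al. (2002) gave a one-qubit Boolean version and Bringmann et al. (2018) an approximate algebraic one. Rossi et al. (2023) compose signal-processing gadgets. Our switches combine random frequencies, as in Ambainis and Freivalds (1998), with flat composite pulses, as in Low et al. (2016). Our recursion over scales resembles reversible pebbling (Bennett, 1989). The resulting rate is a one-qubit counterpart of Newman's (1964) theorem on rational approximation of $|x|$.

## 2 Results

### 2.1 The Weighted Single-Qubit Activation

We normalize the input so that targets have period one. With $S(t)=e^{-it\sigma_z/2}$, a *circuit of cost $r$* and its *output* are

$$
U(x)=W^{(r+1)}S(2\pi w_rx)W^{(r)}\cdots S(2\pi w_1x)W^{(1)},\qquad g(x)=\langle0|U^\dagger(x)\mathcal M U(x)|0\rangle .
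$$

Here $W^{(\ell)}\in SU(2)$, $w_\ell>0$, and $\mathcal M$ is Hermitian. This is model (B) of the capacity theorem, and it has $O(r)$ parameters. We call $g$ a *Pauli output* if $\mathcal M=\sigma_z$. A general $\mathcal M$ amounts to a trainable output scale and bias.

Throughout, $m\ge0$ is an integer, $s>m$ is real, $C^s$ is the Hölder class, and $\alpha=\min(1,s-m)$. The capacity theorem concerns $s=k+1$. We take $0<\varepsilon\le1/2$, and $\log$ has base two.

### 2.2 Theoretical Analysis of Circuit Approximation

Let $\Sigma\subset\mathbb R/\mathbb Z$ be finite and nonempty, and let $\Lambda\ge2$. The class $\mathcal A^s_\Lambda(\Sigma)$ consists of the real periodic functions $f$ such that:

- $\|f\|_{C^s}\le\Lambda$ and $\|f\|_\infty\le1-1/\Lambda$;
- around each $x\notin\Sigma$, $f$ extends holomorphically to the disc of radius $\operatorname{dist}(x,\Sigma)/\Lambda$, with modulus at most $\Lambda$.

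After scaling, this covers $C^s$ splines with arbitrary knots, piecewise analytic $C^s$ functions, and singularities such as $|x|^\gamma$ and $|x|^\gamma\ln|x|$ with $\gamma>s$.

**Theorem 2.1 (Optimal exponent for targets with isolated singularities).** Put $L=\log(|\Sigma|/\varepsilon)$. There are constants $C,c>0$, depending only on $s,m,\Lambda$, with the following properties.

**(a) Realization.** Every $f\in\mathcal A^s_\Lambda(\Sigma)$ has a Pauli output $g$, with integer weights at most $2^{CL}$, such that

$$
\|f-g\|_{C^m}\le\varepsilon,\qquad r\le C\,|\Sigma|\,L^2\,4^{\sqrt{\log L}} .
$$

**(b) Optimality.** For every sufficiently small $\varepsilon$, some $f\in\mathcal A^s_\Lambda(\Sigma)$ requires $r\ge c\log^2(1/\varepsilon)$ for uniform error $\varepsilon$, whatever the real weights and the observable.

For fixed $\Sigma$, the worst-case cost is therefore $\log^{2+o(1)}(1/\varepsilon)$. See Appendix A.1 for the proof.

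**Remark 2.1 (Comparison with Fourier activations).** Let $f=\frac12|\sin\pi x|^\gamma$, where $\gamma>m$ is not an even integer. Its Fourier coefficients are asymptotic to a nonzero multiple of $|\nu|^{-\gamma-1}$. Let $p$ be a trigonometric polynomial of degree $K$. Testing $(f-p)^{(m)}$ against a Fejér kernel shifted to the frequencies in $(K,3K)$ gives $\|f-p\|_{C^m}=\Omega(K^{m-\gamma})$. Truncated Fourier series and unweighted circuits thus need size $\Omega(\varepsilon^{-1/(\gamma-m)})$ for this fixed target, while the weighted circuit needs at most $\log^{2+o(1)}(1/\varepsilon)$ uploads.

We next identify all targets for which such a reduction occurs. An *arithmetic formula* is a binary tree of additions and multiplications whose leaves are variables or constants in $[-1,1]$. Its size is its number of leaves. For $b\in\{0,1\}^J$, put $x_b=\sum_j b_j2^{-j}$. Let $F_f(J)$ be the least size of a formula $\Phi$ with

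$$
|\Phi(b)-f(x_b)|\le2^{-J}\qquad\text{for all }b\in\{0,1\}^J .
$$

Define the *size* of a circuit with its observable as $r+\log(2+\|\mathcal M\|)$.

**Theorem 2.2 (Characterization of the exponential reduction).** Let $f\in C^s$ be periodic and let $J$ be sufficiently large. Below, $c$ is absolute and $C$ depends only on $f,s,m$.

**(a) Direct theorem.** Some circuit with weights in $\{1,2,4,\dots,2^J\}$ and size at most $C(JF_f(J))^c$ satisfies $\|f-g\|_{C^m}\le C2^{-\alpha J/(m+2)}$.

**(b) Inverse theorem.** If a circuit of size $R$ with arbitrary real weights satisfies $\|f-g\|_\infty\le2^{-J}$, then $F_f(J)\le C(JR)^c$.

**(c) Pauli readout.** Suppose that $\|f\|_\infty<1$, and that depth-$d$ circuits of two-input NAND gates compute bits $c_0(b),\dots,c_J(b)$ with $|f(x_b)+1-\sum_l c_l(b)2^{-l}|\le2^{-J}$. Then a Pauli output of cost at most $C(2^dJ)^c$ attains the error in (a), with the same set of weights.

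In particular, the following are equivalent:

1. Size $\log^{O(1)}(1/\varepsilon)$ suffices for uniform error $\varepsilon$, with arbitrary real weights.
2. Size $\log^{O(1)}(1/\varepsilon)$ suffices for $C^m$ error $\varepsilon$, with powers of two as weights.
3. $F_f(J)=J^{O(1)}$.

See Appendix A.2 for the proof.

Trainable weights also help when only regularity is assumed.

**Theorem 2.3 (Jackson rate under bounded variation).** Let $0\le m<k$ be integers. Suppose that $f$ is periodic, $\|f\|_\infty<1$, and its weak derivative $f^{(k)}$ has bounded variation. Then a Pauli output of cost

$$
O\!\left(\varepsilon^{-1/(k+1-m)}\log^{m+3}(1/\varepsilon)\right)
$$

is within $\varepsilon$ of $f$ in $C^m$. In the worst case, cost $\Omega(\varepsilon^{-1/(k+1-m)}/\log(1/\varepsilon))$ is necessary, even on the unit ball of $C^{k+1}$.

See Appendix A.3 for the proof.

**Remark 2.2 (Scope of Theorem 2.3).** Unweighted circuits need $\Omega(\varepsilon^{-1/(k-m)})$ uploads on this class, by the test in Remark 2.1 applied to a periodic Bernoulli spline of degree $k$. The lower bound in the theorem is a standard counting argument. It shows that an exponential reduction requires a condition on the target beyond smoothness.

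Theorem 2.2 uses each power of two many times. Using each once, in the order of the capacity theorem, does not even give convergence.

**Proposition 2.4 (The geometric witness is not universal).** Some real trigonometric polynomial of degree at most 16 and uniform norm at most $1/2$ has positive uniform distance from the set of all outputs with $w_\ell=2^{\ell-1}$, taken over all $r$, all gates and all observables.

See Appendix A.4 for the proof.

## 3 Discussion

The exponential saving suggested by the capacity theorem is real, but the number of accessible frequencies does not determine it. Up to polynomial factors, it is governed by the formula complexity of the target. For isolated singularities, large weights let the qubit act on one short interval at a cost logarithmic in its inverse length.

The bounds also pass to networks. Suppose every edge of a fixed Kolmogorov-Arnold representation lies, after rescaling, in some $\mathcal A^{m+1}_\Lambda(\Sigma)$. The layer-replacement argument of Jiang et al. (2025, proof of Theorem 2.1) then gives a QKAN of the same shape, with output scales, that has $C^m$ error $\varepsilon$ and at most $\log^{2+o(1)}(1/\varepsilon)$ uploads per edge.

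Three limitations remain. We do not know whether the factor $4^{\sqrt{\log L}}$ can be removed. Theorem 2.2(a) may use a very large output scale, which suits classical simulation but not finite-shot measurement; the other upper bounds use a Pauli readout. Finally, our results concern the existence of parameters and give no guarantee for training.

## 4 Methods

### 4.1 Conventions and Known Tools

Since $S(-t)$ is a constant conjugate of $S(t)$, inverting a circuit preserves its cost and weights. Shifts of $x$ are absorbed into the constant gates. Let $R_U\in SO(3)$ be the Bloch rotation of $U$. The Pauli output is $e_z\cdot R_Ue_z$. For any unit vectors $e,e'$, the function $e\cdot R_Ue'$ is a Pauli output of the same cost.

We say that $U$ *implements the phase $\phi$ with error $\delta$* if $\sup_x\|U(x)-S(\phi(x))\|\le\delta$. Concatenation adds phases, costs and errors. Such a circuit also gives a Pauli output within $2\delta$ of $\sin\phi$.

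We use four published results.

**(Q1)** If $P$ is a complex trigonometric polynomial of degree at most $d$ with $|P|\le1$, then some circuit with $2d$ unit-weight uploads has $U_{00}=P$ (Yu et al., 2022; Motlagh and Wiebe, 2024).

**(Q2)** Let $d$ be odd. Let $P,Q\in\mathbb C[\xi]$ be odd and even respectively, with $\deg P\le d$, $\deg Q<d$, and $|P|^2+(1-\xi^2)|Q|^2=1$ on $[-1,1]$. Then a product of $d$ copies of $E(\xi)=e^{i\sigma_x\arccos\xi}$, interleaved with constant $z$-rotations, has upper-left entry $P(\xi)$ (Gilyén et al., 2019, Theorem 3 of the full version).

**(B)** A formula with $F\ge2$ leaves is equivalent to one of depth $O(\log F)$ in the same leaves and the constants $0,\pm1$ (Brent, 1974).

**(W)** If $q\ge p$, then $q$ real polynomials of degree at most $d$ in $p$ variables take at most $(8edq/p)^p$ sign vectors (Warren, 1968; in this form, Goldberg and Jerrum, 1995).

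To control derivatives, let $g$ be a trigonometric polynomial of degree at most $D$, and suppose $\|u\|_\infty=O(1)$ and $\|u^{(m+1)}\|_\infty=O(D^{m+1})$. The Bernstein and Landau-Kolmogorov inequalities give

$$
\|g-u\|_\infty\le\delta\le1\quad\Longrightarrow\quad\|g-u\|_{C^m}=O\big(D^m\delta^{1/(m+1)}\big).\tag{4.1}
$$

An output with integer weights has degree at most $\sum_\ell w_\ell$.

From now on, $n$ is a large integer accuracy parameter. Let $\rho=(n\mathbf 1_{[-1/(2n),1/(2n)]})^{*n}$, a probability density on $[-\frac12,\frac12]$. Differentiating $l$ of its factors gives the classical cutoff estimate

$$
\|(u*\rho)^{(l)}\|_\infty\le(2n)^l\|u\|_\infty\qquad(l\le n).\tag{4.2}
$$

Put $\chi=\mathbf 1_{[-1/2,1/2]}*\rho$. It is supported in $[-1,1]$, and its integer translates sum to one.

### 4.2 Smooth Phases

**Lemma 4.1.** Fix $B\ge1$ and let $n\ge n_0(B)$. Let $\psi$ be real and 1-periodic, with $\|\psi\|_\infty\le A$ and $\|\psi^{(n)}\|_\infty\le A(Bn)^n$, where $0<A\le B$. With unit weights:

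1. The phase $\psi$ can be implemented with error $e^{-n}$ and cost $O_B(n+n^2/\log(2+1/A))$.
2. If $A\le1$, some Pauli output of cost $O_B(n)$ is within $e^{-n}$ of $\psi$.

*Proof.* We have $|\hat\psi(\nu)|\le A(Bn/(2\pi|\nu|))^n$. The Fourier sum $p$ of degree $\lceil Bn\rceil$ therefore has error at most $\tau=4AB(2\pi)^{-n}$.

For part 2, the Fejér-Riesz theorem gives $P$ with $2|P|^2-1=p/(1+\tau)$. Apply (Q1), noting that the Pauli output equals $2|U_{00}|^2-1$.

For part 1, note that $|p|\le2A$. The degree-$q$ Taylor polynomial in $p$ of $e^{-ip/2}$ has error at most $\eta=A^{q+1}/(q+1)!$. Divide it by $1+\eta$ and apply (Q1). The resulting circuit has cost $O_B(qn)$ and satisfies

$$
\|U-S(p)\|^2=2-2\operatorname{Re}(U_{00}e^{ip/2})\le4\eta .
$$

Some $q=O_B(1+n/\log(2+1/A))$ makes $2\sqrt\eta+\tau\le e^{-n}$. ∎

### 4.3 Averages and Switches

**Lemma 4.2.** Let $g_i$ be Pauli outputs of costs $r_i$, let $\sum|\lambda_i|\le1$, and let $0<\eta\le1$. Some Pauli output of cost $2\sum r_i$, using the same weights, is within $\eta^2$ of $\eta\sum\lambda_ig_i$.

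*Proof.* If $U_i$ produces $g_i$, then $U_i^\dagger S(\eta\lambda_i)U_i$ rotates by the angle $\eta\lambda_i$ about a unit vector $v_i$ with $(v_i)_z=g_i$. Expand the exponentials. The product of these rotations differs from the map $u\mapsto u+\eta\sum\lambda_iv_i\times u$ by at most $e^\eta-1-\eta\le\eta^2$ in norm. Take its $(y,x)$ entry. ∎

Call a circuit $V$ *on* at $x$ if $\|V^\dagger\sigma_zV-\sigma_z\|\le\delta$, and *off* if $\|V^\dagger\sigma_zV+\sigma_z\|\le\delta$. We refer to $V$ as a *switch* with error $\delta$.

**Lemma 4.3.** Let $h$ be a real trigonometric polynomial of degree at most $N$ with $\sum_\nu|\hat h(\nu)|\le A$, where $N\ge2$ and $A\ge1$. Some switch with error $e^{-n}$ is on where $h\ge\frac12$ and off where $h\le-\frac12$. Its cost is $O(A^6n\log(AN))$, and its weights are integers at most $N$.

*Proof.* The function $h/A$ is a convex combination of functions $\cos(2\pi\nu x+\varphi)$ with $0\le\nu\le N$. Each is a $2\pi N$-Lipschitz Pauli output of cost at most one. By Hoeffding's inequality on a grid of $O(AN)$ points, some average of $O(A^2\log(AN))$ of them is uniformly within $1/(4A)$ of $h/A$. Lemma 4.2 with $\eta=1/(8A)$ then gives a circuit $G$ whose Pauli output $z$ satisfies $\pm z\ge\eta^2$ wherever $\pm h\ge\frac12$.

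We now amplify this gap. For even $q$, let $b(p)$ be the polynomial $\Pr[\operatorname{Bin}(2q+1,p)>q]$. Its derivative is a positive multiple of $p^q(1-p)^q$. Hence $b(p)/p^{q+1}$ is positive on $\mathbb R$, and equals $|a(p)|^2$ there for a complex polynomial $a$ of degree $q/2$. Since $b(p)+b(1-p)=1$, (Q2) applies with $d=2q+1$ to

$$
P(\xi)=\xi^{q+1}a(\xi^2),\qquad Q(\xi)=(1-\xi^2)^{q/2}a(1-\xi^2).
$$

At each $x$, write $G=S(\beta)E(\xi)S(\beta')$, where $\xi^2=|G_{00}|^2=(1+z)/2$. Then $\tilde G=\sigma_zG^{-1}\sigma_z=S(-\beta')E(\xi)S(-\beta)$. Substitute $G,\tilde G,G,\dots$ for the copies of $E(\xi)$ in (Q2). The interior rotations by $\beta$ and $\beta'$ cancel, so the resulting circuit has

$$
|V_{00}|^2=b\big((1+z)/2\big).
$$

By Hoeffding's inequality, this is within $e^{-q\eta^4}$ of $1$ or $0$, as required. The switch error is at most $2e^{-q\eta^4/2}$, so $q=O(A^4n)$ suffices. ∎

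A switch controls a phase through the product

$$
S(\psi/2)\,V^\dagger S(\psi/2)\,V .\tag{4.3}
$$

This is within $\delta$ of $S(\psi)$ where $V$ is on, and within $\delta$ of the identity where $V$ is off. It equals the identity wherever $\psi=0$, regardless of $V$. The switch may therefore change state in the gaps of the support of $\psi$.

### 4.4 Nested Localization

Let $I_j=[-2^{-j-3},2^{-j-3}]$ and $\operatorname{Per}_j\phi(x)=\sum_{l\in\mathbb Z}\phi(x+l2^{-j})$. Uploads of weight $2^j$ produce a periodic train of bumps. The next lemma removes the unwanted copies.

**Lemma 4.4.** Let $\phi$ be supported in $I_j$, and let $0\le i\le j$. If $\frac12\operatorname{Per}_j\phi$ is implemented with cost $r$ and error $\delta$, then $\operatorname{Per}_i\phi$ can be implemented with cost $2r+O((j-i)n)$ and error $2\delta+e^{-n}$. The new weights are integers at most $2^j$.

*Proof.* For $i=j$, repeat the circuit. Otherwise put $N=2^{j-i}$ and

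$$
H(x)=\left(\frac{\sin(\pi2^jx)}{N\sin(\pi2^ix)}\right)^2 .
$$

As a function of $2^ix$, this has degree below $N$ and nonnegative Fourier coefficients summing to one.

On the support of $\operatorname{Per}_j\phi$, we have $2^jx=l+u$ with $l\in\mathbb Z$ and $|u|\le\frac18$. If $N$ divides $l$, then $H\ge(\sin(\pi u)/(\pi u))^2>\frac34$. Otherwise $H\le((\pi/8)/(7/4))^2<\frac14$. Apply Lemma 4.3 to $2H-1$ in the variable $2^ix$, with $A=3$, and use (4.3). ∎

Treating $J$ scales separately would spend order $J^2n$ uploads on switches. Sharing the switches reduces this to $J^{1+o(1)}n$.

**Lemma 4.5.** Let $J\ge2$ and $t=\lceil\sqrt{\log J}\rceil$. For $0\le j<J$, let $\phi_j$ be supported in $I_j$. Suppose that $\lambda\operatorname{Per}_j\phi_j$ can be implemented with cost $c_j$ and error $e^{-n}$ for every $\lambda\in[0,1]$. Then $\operatorname{Per}_0\sum_j\phi_j$ can be implemented with

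$$
\text{cost }\ 2^t\sum_jc_j+O(4^tJn)\qquad\text{and error }\ 2^{t+1}Je^{-n}.
$$

*Proof.* For $0\le l\le t$, cut $\{0,\dots,J-1\}$ into consecutive blocks of length $2^{t(t-l)}$, the last possibly shorter. Call this generation $l$. Generation $0$ is a single block, generation $t$ consists of singletons, and each block has at most $2^t$ children.

For a block $B$, put $\Phi_B=\operatorname{Per}_{\min B}\sum_{j\in B}\phi_j$. We implement $2^{-l}\Phi_B$ in generation $l$, starting from the singletons. For each child $B'$ of $B$, the sum $\sum_{j\in B'}\phi_j$ is supported in $I_{\min B'}$. Lemma 4.4 converts two calls to $2^{-l-1}\Phi_{B'}$ into that child's contribution to $2^{-l}\Phi_B$, at extra cost $O(|B|n)$. Concatenate these contributions.

Each block of generation $l$ is called $2^l$ times. A generation $l<t$ thus adds cost $O(2^l2^tJn)$ and error at most $2^lJe^{-n}$. The singletons contribute cost $2^t\sum c_j$ and error $2^tJe^{-n}$. Summing proves the lemma. ∎

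## A Supplementary Proofs

### A.1 Proof of Theorem 2.1

**Part (a).** Put $h=\arcsin f$. Its derivatives through order $m$ are bounded and $\alpha$-Hölder, uniformly over the class. By the Schwarz lemma, $|f|<1$ on the disc of radius $\operatorname{dist}(x,\Sigma)/(4\Lambda^3)$ about $x$. On that disc, $h$ is holomorphic and $|h|\le2$.

*Frequency decomposition.* Define

$$
\kappa(u)=\frac{\sin 2nu}{\pi u}\left(\frac{\sin u}{u}\right)^n,\qquad h_j(x)=\int h(x-2^{-j}u)\kappa(u)\,du,\qquad \Delta_j=h_j-h_{j-1}.
$$

In angular frequency, the Fourier transform of $\kappa$ equals one on $[-n,n]$ and vanishes outside $[-3n,3n]$. Moreover,

$$
|\kappa(u)|\le(\pi|u|)^{-1}\min(1,|u|^{-n}).\tag{A.1}
$$

Thus $\kappa$ reproduces polynomials of degree below $n$, and $h_j$ has exponential type at most $3n2^j$. By (A.1), with constants independent of $n$,

$$
\|h_j-h\|_{C^m}=O(2^{-\alpha j}),\qquad\|\Delta_j\|_\infty=O(2^{-\alpha j}).\tag{A.2}
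$$

*Decay away from $\Sigma$.* Suppose that $h$ is holomorphic and bounded by $2$ on the disc of radius $6\cdot2^{-j}$ about $x$. Let $T$ be the Taylor polynomial of degree $n-1$ of $u\mapsto h(x-2^{-j}u)$. The Taylor coefficients are at most $2\cdot6^{-l}$, so

$$
|h(x-2^{-j}u)-T(u)|\le6(|u|/3)^{n-1}\qquad(u\in\mathbb R).
$$

For $|u|\le3$, this follows by summing the tail of the series. For $|u|\ge3$, bound the two terms separately. Integration against $\kappa$ gives $|h_j(x)-h(x)|=O(3^{-n})$. With $R=48\Lambda^3$ and $n$ large, we conclude that

$$
|\Delta_j(x)|\le e^{-n}\qquad\text{if }\operatorname{dist}(x,\Sigma)\ge R2^{-j}.\tag{A.3}
$$

*Spatial decomposition.* Fix $j_0$ with $2^{j_0}\ge8(R+2)$. By (A.2), we can choose $J=\lceil C_0L\rceil>j_0$ so that $\|\sin h_J-f\|_{C^m}\le\varepsilon/2$. We will take $n\ge J$.

For $j_0<j\le J$, split $\Delta_j$ using the windows $\chi(2^jx-i)$, with $i$ taken modulo $2^j$. Discard the windows whose centers lie farther than $(R+1)2^{-j}$ from $\Sigma$. By (A.3), this changes $h_J=h_{j_0}+\sum_j\Delta_j$ by at most $Je^{-n}$. Assign each remaining window to one point of $\Sigma$ within that distance.

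Fix a point of $\Sigma$ and translate it to the origin. For $l=j-j_0\ge1$, let $\phi_l$ be $\Delta_j$ times the sum of its assigned windows near the origin. Put $\phi_l=0$ for the other $l<J$. Then $\phi_l$ is supported in $I_l$. Bernstein's inequality, (4.2) and the Leibniz rule give

$$
\|\phi_l^{(n)}\|_\infty\le(5n2^j)^n\|\Delta_j\|_\infty.\tag{A.4}
$$

*Implementation.* In the variable $2^lx$, Lemma 4.1 applies to $\lambda\operatorname{Per}_l\phi_l$ with $B=O(1)$ and $A=O(2^{-\alpha l})$. It gives $c_l=O(n^2/l)$. Apply Lemma 4.5 at each point of $\Sigma$, and implement $h_{j_0}$ directly by Lemma 4.1. Concatenation implements $h_J$ with

$$
r=O\big(|\Sigma|(2^tn^2\log J+4^tJn)\big),\qquad\delta=O(|\Sigma|2^tJe^{-n}),
$$

where $t=\lceil\sqrt{\log J}\rceil$. All weights are integers at most $2^J$.

We obtain a Pauli output $g$ within $2\delta$ of $\sin h_J$. Inequality (4.1), with $D=(r+n)2^J$, yields

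$$
\|g-\sin h_J\|_{C^m}\le2^{O(L)}n^{O(1)}e^{-n/(m+1)}.
$$

This is at most $\varepsilon/2$ when $n=\lceil C_1L\rceil$ and $C_1$ is large. The cost is then $O(|\Sigma|L^24^{\sqrt{\log L}})$, which proves (a).

**Part (b).** We first count the targets that circuits can distinguish. On an equally spaced grid, even unbounded weights enter polynomially.

**Lemma A.1.** Let $\mathcal F$ be a family of periodic functions whose $m$-th derivatives are bounded by one, 1-Lipschitz, and pairwise at uniform distance at least $6\varepsilon$. If each member is within $\varepsilon$ in $C^m$ of an output of cost at most $r$, then $\log|\mathcal F|=O_m((r+1)\log(1/\varepsilon))$.

*Proof.* Let $N=\lceil1/\varepsilon\rceil$, and pad shorter circuits with zero weights. For $0\le i<N$, the value $g^{(m)}(i/N)$ is a polynomial of degree $O_m((r+1)N)$ in $p=\Theta(r+1)$ real variables. These are the entries of the constant Bloch rotations, the coefficients of $\mathcal M$, and the numbers $w_\ell$, $\cos(2\pi w_\ell/N)$ and $\sin(2\pi w_\ell/N)$.

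For distinct members of $\mathcal F$, the $m$-th derivatives of the approximants differ by at least $3\varepsilon$ at some grid point. They therefore give different sign vectors to the $O(N^2)$ polynomials $g^{(m)}(i/N)-y$, where $y\in\varepsilon\mathbb Z\cap[-2,2]$. By (W), there are at most $(C_mN^3)^p$ sign vectors. If there are fewer than $p$ polynomials, use the bound $3^p$ instead. ∎

Assume $0\in\Sigma$ and put $v(x)=|\sin\pi x|$. For a large integer $q$, consider

$$
f_a(x)=v(x)^{s+1}\sum_{l=1}^{q^2}a_l\cos\!\Big(\frac{\pi l}{q}\ln v(x)\Big),\qquad a_l\in e^{-7q}\{0,1,\dots,2^q-1\},
$$

with $f_a=0$ at the integers.

For $0<x<1$, on the disc of radius $\operatorname{dist}(x,\mathbb Z)/2$ about $x$, the function $\sin\pi z$ has positive real part and modulus at most $2$. Hence $f_a$ extends to this disc with modulus at most $2^{s+1}q^2e^{-6q}e^{\pi^2q/2}=o(1)$. Its real derivatives through order $\lceil s\rceil$ tend to zero at the integers and are bounded by $q^{O(1)}e^{-6q}$. For large $q$, every $f_a$ therefore lies in $\mathcal A^s_\Lambda(\Sigma)$ and is 1-Lipschitz.

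The range of $\ln v$ contains $[-q,0]$, where the functions $\cos(\pi lu/q)$ are orthogonal. Distinct vectors $a$ thus give functions at distance at least $\frac12e^{-(s+8)q}$. Take the largest $q$ for which this is at least $6\varepsilon$, so that $q=\Theta(\log(1/\varepsilon))$. The family has $2^{q^3}$ members. Lemma A.1 with $m=0$ gives $r=\Omega(\log^2(1/\varepsilon))$. ∎

### A.2 Proof of Theorem 2.2

**Lemma A.2.** Consider a formula of size $F$ whose leaves are Pauli outputs of cost at most $r_0$. It is within $e^{-n}$ of an output that uses the same weights and has size $O(F^{c_0}(r_0+n))$, with $c_0$ absolute.

*Proof.* Constants in $[-1,1]$ are Pauli outputs of cost zero. By (B), we may assume depth $d=O(\log 2F)$. All subformulas are then bounded by $H=2^{2^d}$.

If $U_1,U_2$ produce $g_1,g_2$, then $g_1g_2$ is the average of the Pauli outputs of $U_2U_1$ and $U_2(i\sigma_z)U_1$. This follows from $I+\operatorname{diag}(-1,-1,1)=2e_ze_z^{\mathsf T}$.

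Represent each intermediate value by a scalar times a Pauli output. Suppose both inputs of a gate have scalars at most $A$ in modulus, where $A\ge2$. Their sum and their product each have the form $A^2(\lambda_1g_1'+\lambda_2g_2')$, with Pauli outputs $g_i'$ and $|\lambda_1|+|\lambda_2|\le1$. Lemma 4.2 with $\eta=\delta/A^2$ represents this value with scalar $A^4/\delta$ and additional error $\delta$.

Each level multiplies the maximal cost by at most $8$, and the final scalar has logarithm $O(4^d\log(1/\delta))$. The errors obey $\epsilon_{l+1}\le3H\epsilon_l+\delta$ as long as $\epsilon_l\le1$. Take $\delta=e^{-n}(4H)^{-d}$. ∎

**Part (a).** Put $F=F_f(J)$ and $N=2^{\lfloor J/(m+2)\rfloor}$. The formula $\Phi$ supplies $N$-periodic values $y_i$ with $|y_i-f(i/N)|\le2^{-J}$.

*Smooth reconstruction.* Let $\chi_l=\chi*\mathbf 1_{[-1/2,1/2]}^{*l}$ and $\tilde f(x)=\sum_iy_i\chi_m(Nx-i)$. With $\nabla y_i=y_i-y_{i-1}$, we have

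$$
\tilde f^{(l)}(x)=\sum_iN^l(\nabla^ly)_i\,\chi_{m-l}(Nx-i+l/2)\qquad(l\le m).
$$

This is a convex combination of difference quotients taken within $O(1/N)$ of $x$. Consequently,

$$
\|\tilde f-f\|_{C^m}=O(N^{-\alpha}+N^m2^{-J})=O(2^{-\alpha J/(m+2)}).\tag{A.5}
$$

By (4.2), we also have $\|\tilde f^{(m+1)}\|_\infty=O((nN)^{m+1})$.

*Reading the digits.* Let $q$ be the least power of two with $q\ge m+4$. For $0\le a<q$, put

$$
\omega_a(x)=\sum_{i\equiv a\ (\mathrm{mod}\ q)}\chi_m(Nx-i).
$$

By (4.2) and Lemma 4.1, $\omega_a$ is within $e^{-n}$ of a Pauli output $p_a$ with $O(n)$ uploads of weight $N/q$.

Where $\omega_a(x)\ne0$, exactly one index $i$ contributes. The point $z=x-(a-q/2)/N$ is then at distance at least $1/N$ from every multiple of $q/N$. Modulo one, its first $\log(N/q)$ binary digits equal those of $i/N$. The other digits of $i/N$ depend only on $a$.

If $b_j$ is the $j$-th digit of $z$, then $2b_j-1$ is a square wave in $2^{j-1}z$. Its Fejér mean of order $2N$ has absolute coefficient sum $O(\log N)$, and error at most $\frac12$ at distance $1/N$ or more from the jumps. For $j\le\log(N/q)$, this mean has degree at most $N^2\le2^J$ in $x$.

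Lemma 4.3 therefore gives a switch $V_{a,j}$ that, wherever $\omega_a\neq0$, is on if $b_j=1$ and off if $b_j=0$. After splitting each integer weight into powers of two, its cost is $O(J^8n)$. If $z_{a,j}$ is its Pauli output, then $\beta_{a,j}=\frac12+\frac12z_{a,j}$ lies in $[0,1]$ everywhere and is within $e^{-n}$ of $b_j$ wherever $\omega_a\ne0$.

*Evaluation.* Form $\Psi=\sum_ap_a\Phi(\beta_{a,1},\dots,\beta_{a,J})$, using constants for the digits determined by $a$. As a polynomial, $\Phi$ has degree at most $F$ and absolute coefficient sum at most $2^F$. Hence $\|\Psi-\tilde f\|_\infty=O(F2^Fe^{-n})$.

Apply Lemma A.2 to $\Psi$, which has $O(F)$ leaves, and take $n=\lceil C_1(F+J)\rceil$. For large $C_1$, inequality (4.1) with $D=(r+n)2^J$ gives $\|g-\tilde f\|_{C^m}\le2^{-J}$. The size is polynomial in $JF$ with an absolute exponent. Together with (A.5), this proves (a).

**Part (b).** We have $S(2\pi wx_b)=\prod_jS(2\pi w2^{-j}b_j)$. The Bloch rotation of each factor is $(1-b_j)I+b_jR_j$ for a constant rotation $R_j$, so its entries have formulas of bounded size.

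Thus $R_{U(x_b)}$ is a product of $O((r+1)J)$ such matrices and constant rotations. Multiply them along a balanced binary tree. Each level increases the formula size of an entry by a factor of at most six. The output is an affine function of these entries with coefficients at most $\|\mathcal M\|$ in modulus. Each coefficient is a constant in $[-1,1]$ times $O(\log(2+\|\mathcal M\|))$ factors $1+1$. This proves (b).

**Part (c).** Switches can simulate a NAND gate, with "on" meaning true. By (4.3) and a constant conjugation, let one switch control $G_1=S(\pi)$ and another control $G_2=e^{-i\pi\sigma_x/4}$. The commutator of the two controlled rotations approximates $G_1G_2G_1^{-1}G_2^{-1}=i\sigma_x$ if both switches are on, and the identity otherwise. It is therefore a switch for their NAND. Its cost and error are at most eight times the larger input cost and error.

Starting from the $V_{a,j}$, we obtain switches for the output bits $c_{a,l}$, valid wherever $\omega_a\ne0$. They have cost $O(8^dJ^8n)$ and error $8^de^{-n}$. Define the $y_i$ from these bits. Then (A.5) still holds, and

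$$
\tilde f=-1+\sum_{a,l}2^{-l}c_{a,l}\,\omega_a .
$$

Lemma 4.1 and (4.3) implement each term as a phase. Their concatenation implements $\tilde f$ with error $O(J8^de^{-n})$ and cost $O(8^dJ^9n^2)$.

It remains to turn the phase into the output. For large $J$, we have $|\tilde f|\le1-\gamma$ with a fixed $\gamma>0$. By (4.2), there is a cutoff $0\le\zeta\le1$, supported in $[-1,1]$ and equal to one on $[-1+\gamma,1-\gamma]$, with $\|\zeta^{(l)}\|_\infty\le(C_\gamma n)^l$ for $l\le n$. Apply Lemma 4.1(2) to the $2\pi$-periodic extension of $u\zeta(u)$. This gives a Pauli output within $e^{-n}$ of $u$ on $[-1+\gamma,1-\gamma]$, using $O(n)$ calls to $S(u)$.

Replace each call by the circuit implementing $\tilde f$. With $n=\lceil C_1(J+d)\rceil$, inequality (4.1) and (A.5) prove (c).

Finally, (a) gives $3\Rightarrow2$, part (b) gives $1\Rightarrow3$, and $2\Rightarrow1$ is immediate. ∎

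### A.3 Proof of Theorem 2.3

The function $h=\arcsin f$ also has a $k$-th derivative of bounded variation. Let $\mu$ be the total variation measure of $h^{(k+1)}$, extended periodically. Use $h_j$ and $\Delta_j$ from Appendix A.1. Estimate (A.2) holds with $\alpha=1$. Choose $J=O(\log(1/\varepsilon))$ with $J>3$ and $\|h_J-h\|_{C^m}\le\varepsilon$, and let $n\ge\max(J,k+2)$.

For $3<j\le J$ and $0\le i<2^j$, put $\phi_{j,i}(x)=\Delta_j(x)\chi(2^jx-i)$ and

$$
\mu_{j,i}=\int_{\mathbb R}\frac{\mu\{y:|2^jy-i|\le1+2|u|\}}{(1+|u|)^3}\,du .
$$

Then $\sum_i\mu_{j,i}=O(1)$.

For $l\le m$, the remainder of the degree-$(k-l)$ Taylor expansion of $h^{(l)}$ about $x$, evaluated at $x+v$, is at most $|v|^{k-l}\mu([x-|v|,x+|v|])$. Here a one-sided limit is used for the top derivative. By (A.1), it follows that $|\Delta_j^{(l)}|=O(2^{-j(k-l)}\mu_{j,i})$ on the support of the window. Hence

$$
\|\phi_{j,i}\|_{C^m}=O\big(n^m2^{-j(k-m)}\mu_{j,i}\big).
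$$

Keep the pieces with $2^{-j(k-m)}\mu_{j,i}>\eta$, where $\eta=\varepsilon/(Jn^m)$. Let $\tilde h$ be $h_3$ plus their 1-periodizations. The windows have bounded overlap at each level, so $\|\tilde h-h\|_{C^m}=O(\varepsilon)$. The number of retained pieces is at most

$$
\sum_j\min\{2^j,\ C2^{-j(k-m)}/\eta\}=O\big(\eta^{-1/(k+1-m)}\big).
$$

Each piece is supported in a translate of $I_{j-3}$ and satisfies the bound (A.4). Lemmas 4.1 and 4.4 implement its 1-periodization with cost $O(n^2)$ and error $3e^{-n}$. Lemma 4.1 also handles $h_3$. Concatenate these circuits and take $n=\lceil C_1\log(1/\varepsilon)\rceil$. By (4.1), the resulting Pauli output is within $\varepsilon$ of $\sin\tilde h$ in $C^m$. Rescaling $\varepsilon$ by a constant gives the upper bound.

For the lower bound, place $K$ disjoint rescaled copies of a fixed smooth bump in $[0,1]$, with width $1/K$, height $cK^{-k-1}$ and arbitrary signs. These $2^K$ functions lie in the unit ball of $C^{k+1}$, and their $m$-th derivatives are $\Omega(K^{m-k-1})$ apart. Apply Lemma A.1 with $K$ a small multiple of $\varepsilon^{-1/(k+1-m)}$. ∎

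### A.4 Proof of Proposition 2.4

At the points $x_i=i/32$, every upload with $\ell\ge6$ equals $\pm I$. All gates after the fifth upload can therefore be absorbed into the observable. For $r\ge5$, the vector $(g(x_i))_{i=0}^{31}$ lies in one fixed polynomial image of $SU(2)^5\times\mathbb R^4$, which has dimension at most $19$. The cases $r<5$ add finitely many semialgebraic sets of smaller dimension.

The closure of their union is nowhere dense in $\mathbb R^{32}$. Evaluation at the $x_i$ is a linear surjection from the real trigonometric polynomials of degree at most $16$ onto $\mathbb R^{32}$, so it is an open map. Some such polynomial of norm below $1/2$ therefore has its value vector outside that closure. ∎
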